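# PAIR ENCODING: SHORT PROOFS OF THE BUDGET SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why is pair encoding approximable with extra merge rules, yet inapproximable without them? Anonymous (2026) proved that the prunings of one binary hierarchy match the rule count and final length of every encoding within $O(\log^2 n)$. They also proved that a nearly strict budget forces a linear length factor unless $\mathrm P=\mathrm{NP}$. We give simpler proofs of both theorems at full strength. For the hierarchy, every occurrence of a substring is tiled by few nodes whose labels appear in all occurrences of that substring. This one lemma bounds both rules and length, for the same algorithm and with no loss in the constants. For hardness, three blocks of three letters per edge reduce the analysis to three overlap inequalities. The only imported result is the APX-hardness of cubic vertex cover.

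## 1 INTRODUCTION

Pair encoding shortens a string by naming adjacent pairs of tokens, and it underlies subword tokenization (Sennrich et al., 2016). How close can an efficient algorithm come to the shortest encoding with $k$ rules? The main result of Anonymous (2026), which we call *the source*, is a separation with two halves. Its Theorem 4.2 gives a polylogarithmic length factor when the budget may grow polylogarithmically. Its Theorem 5.1 excludes every sublinear factor when the budget may grow only slightly.

**The central simplification.** The source proves the first theorem by rewriting a comparison grammar alongside the algorithm and accounting for every change. We prove a property of the algorithm's tree alone. Call a label *unavoidable* for a substring if it appears inside each occurrence of that substring. Each occurrence can be tiled by $K=O(\log^2 n)$ nodes that are leaves or have unavoidable labels. A root of the comparison encoding then costs at most $K$ tiles. A comparison rule costs fewer than $2K$ labels, because fewer than $2K$ binary nodes can join $2K$ tiles.

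| Result | Earlier proof | Proof given here |
|---|---|---|
| APPROXIMATION (Theorem 4.2) | Grammar simulation, atom telescoping, a marking invariant, and a separate root charge (source, Appendices K.3–K.6) | One tiling statement gives both bounds (Sections 4.1–4.2) |
| HARDNESS (Theorem 5.1) | Dictionary normalization and resegmentation (source, Appendix L.2), or a separator lemma and a witness analysis (Baliga et al., 2026) | Three overlap inequalities on the unmodified output (Section 5.1) |

Table 1: The arguments that are replaced. The larger saving is in the approximation theorem.

## 2 MODEL AND PRIOR WORK

**One-string model.** The input is an explicit string $s$ of length $n$. A rule $X\to YZ$ replaces a nonempty set of disjoint occurrences of $YZ$ by a fresh label $X$. Optimal pair encoding (OPE) asks for the least final length $L^*(s,k)$ attainable with at most $k$ rules (Kozma & Voderholzer, 2026). A *symbol* is a terminal or a label.

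**Grammar compression.** The hierarchy below is the source's binary version of recompression (Jeż, 2013), and frequency pruning is also taken from the source. That equal substrings are parsed alike away from their ends is the principle of locally consistent parsing (Mehlhorn et al., 1997). Our closest antecedent is I (2017, Lemmas 11–14). That paper peels the ends off a substring level by level to obtain its *popped sequence*, then bounds grammar size by counting ancestors of this sequence. We borrow both ideas and prove the versions we need. The context-insensitive decompositions of Gawrychowski et al. (2018) are closely related.

Those decompositions are identical at all occurrences, and are short only when a run counts as one item. Binary trees do not allow this: inside $a^{2^h}$ with its complete binary tree, two occurrences of $a^j$ shifted by one position share only the tiling by leaves. We therefore let the tiles depend on the occurrence and require only their *labels* to be common.

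**Hardness of tokenization.** Reductions from vertex cover with private separators are classical (Storer & Szymanski, 1982; Charikar et al., 2005). The source uses the gadget of Kawamoto et al. (2024). The shortest earlier proof of linear hardness that we know is by Baliga et al. (2026, Section 3). It is stated for strict budgets and also covers full merges. It reduces the grammar of a string to the grammar of a word set, forces auxiliary rules with vertex words, and inspects the splits of each edge word. Our gadget needs none of these steps.

Blocks of size three appear in the ensemble-computation reduction of Garey & Johnson (1979) and the maximum-cut reduction of Kastreva et al. (2026). Our blocks spell out the double edge subdivision of Poljak (1974). Bastan et al. (2026) study hardness and bicriteria algorithms for freely chosen vocabularies, which form a different feasible set.

## 3 THE FOREST VIEW OF OPE

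We use the source's description of executions as forests.

**Definition 3.1** (Forest). A forest $F$ for $s$ has a list of productions $X_i\to Y_iZ_i$, whose children are terminals or earlier labels, and a sequence of root symbols that expands to $s$. Every production must be used in this expansion. We write $r(F)$ for the number of productions and $L(F)$ for the number of roots.

Unfolding the roots gives ordered binary trees with $n$ leaves in total. The *span* of a node is its interval of leaves, and its *yield* is the word on that interval. Any two spans are nested or disjoint.

An execution builds such trees. Conversely, merging the children of all $X_i$-nodes for $i=1,2,\dots$ is a legal execution: nodes with one label have equal length, so their spans are disjoint. Forests and executions thus realize the same pairs $(r,L)$.

Let $m_X$ count the nodes labelled $X$. Each internal node removes one token, so

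$$L=n-\sum_X m_X. \tag{1}$$

## 4 ONE TILING LEMMA CONTROLS RULES AND ROOTS

A set $D$ of labels of a forest $H$ is *closed* if every nonterminal child of a member is a member. Deleting the internal nodes with labels outside a closed $D$ leaves a forest for $s$, called a *closed pruning*. It has $|D|$ productions and, by (1), $L_D=n-\sum_{X\in D}m_X$ roots.

**Lemma 4.1** (Frequency pruning; from the source). *Order the labels by decreasing $m_X$, with earlier labels first on ties. Every prefix is closed and minimizes $L_D$ among closed sets of at most its size. For $\lambda>0$, the prefix $\{X:m_X>\lambda\}$ minimizes $\lambda|D|+L_D$.*

*Proof.* A child label is earlier than its parent and at least as frequent, so prefixes are closed. Both optimality claims follow from the formula for $L_D$. □

**Algorithm 1** The source's host $H(s)$

Start with $w=s$ and repeat the following phase while $|w|>1$. Each step uses fresh labels and creates only those it needs.

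1. **Run step.** Put $P_{a,0}=a$ and $P_{a,i}\to P_{a,i-1}P_{a,i-1}$, shared by all runs of $a$. Parse each maximal run $a^\ell$ into these powers by the binary expansion of $\ell$, largest first. Join the powers from left to right into one symbol, with labels reserved for $(a,\ell)$.
2. **Pair step.** Split the symbols into $A_L$ and $A_R$ so that at least a quarter of the adjacent pairs lie in $A_LA_R$. Replace all these pairs, with one label per pair type.

After a run step, neighbouring symbols differ. A uniformly random split therefore selects each adjacent pair with probability $1/4$, and conditional expectations find a suitable split in deterministic polynomial time. The selected pairs are disjoint. Each phase multiplies $|w|-1$ by at most $3/4$, so there are $p=O(\log n)$ phases. The result is one binary tree with $n$ leaves, and hence has at most $n-1$ productions.

**Theorem 4.2** (Universal hierarchy). *Let $n\ge2$, $h=\lceil\log_2n\rceil$, and $K=4p(h+1)$. For every forest $F$ of $s$, the host $H(s)$ has a closed pruning $D$ with*

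$$\boxed{|D|\le 2K\,r(F),\qquad L_D\le K\,L(F).}$$

The source's factors are $6h(1+4p)$ and $1+h(1+6p)$, and ours are no larger on any input. Indeed, $2K\le16ph$ always, and $K\le6ph$ when $h\ge2$. When $h=1$ we have $n=2$ and $p=1$, and both length factors equal $8$.

### 4.1 Tiling by unavoidable symbols

Let $w_0=s,w_1,\dots,w_{2p}$ be the words obtained after successive steps. Each position of $w_t$ is a node of the host, so an occurrence of a factor in $w_t$ covers an interval of $s$. A node is *inside* the occurrence if its span lies in that interval. A *tiling* of the occurrence is a set of nodes, possibly leaves, whose spans partition the interval.

A symbol is **unavoidable** for a factor $u$ of $w_t$ if every occurrence of $u$ in $w_t$ has a node with that symbol inside it.

**Lemma 4.3** (Runs). *If a run step is applied to $w_t$, then every occurrence of $a^j$ in $w_t$, with $j\ge1$, is tiled by at most $2h+1$ nodes whose symbols are unavoidable for $a^j$.*

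*Proof.* Number the positions of the surrounding maximal run from zero. Call an interval $[c2^i,(c+1)2^i)$ *aligned*. Because larger powers come first, every aligned interval of length $2^i$ within the run is a node with symbol $P_{a,i}$.

Let $d\ge0$ be the largest integer with $2^{d+1}-1\le j$. Then $d\le h-1$. Any $j$ consecutive positions contain an aligned interval of length $2^d$, so $P_{a,d}$ and its descendants $P_{a,d-1},\dots,P_{a,0}$ are unavoidable.

Take all aligned intervals of length $2^d$ in the given occurrence. There are at most three, since $j<2^{d+2}$. The remainder on either side is shorter than $2^d$ and adjoins a multiple of $2^d$, so binary expansion splits it into at most $d$ aligned intervals. The total is at most $2d+3\le2h+1$. □

**Lemma 4.4** (Tiling). *Every occurrence of a nonempty factor $u$ of $s$ is tiled by at most $K$ nodes whose symbols are unavoidable for $u$.*

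*Proof.* Each step cuts the current word into *blocks* and turns each block into one symbol. The blocks are maximal runs in a run step, and selected pairs or single symbols in a pair step. In either step:

- whether two neighbours share a block depends only on their two symbols;
- equal blocks become equal symbols.

Give a run step cost $2(2h+1)$ and a pair step cost $2$. The total cost is $K$. We prove the statement for factors $u$ of $w_t$ by downward induction on $t<2p$, with $K$ replaced by the cost of the steps from $w_t$ to $w_{2p}$.

By the first property, the block boundaries strictly inside $u$ fall at the same offsets in every occurrence. Cut at the first and last of them to write $u=xyz$. If there are none, let $x=u$ and let $y,z$ be empty. This is always the case for $t=2p-1$, since that word is a single block, so the induction starts.

The middle part $y$ consists of whole blocks. In every occurrence of $u$ it therefore becomes the same factor $v$ of $w_{t+1}$. If $v$ is nonempty, tile it by induction. Symbols unavoidable for $v$ are unavoidable for $u$.

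Each nonempty end part lies within one block. In a run step, Lemma 4.3 tiles it with at most $2h+1$ nodes. In a pair step it is a single symbol or a selected pair, so it is one node with the same symbol in every occurrence. In both cases the symbols used are unavoidable for that part, hence for $u$. The two ends together use at most the cost of the step. □

### 4.2 From tilings to both bounds

*Proof of Theorem 4.2.* For a nonempty factor $u$ of $s$, let $S(u)$ be the set of host labels unavoidable for $u$. It is closed, because the children of a node inside an occurrence are also inside it. It is empty when $|u|=1$. Define the closed set

$$D=\bigcup_{X\text{ a label of }F}S(\mathrm{yield}(X)).$$

**Roots.** Apply Lemma 4.4 to the span of each root of $F$. This tiles $s$ with at most $K\,L(F)$ host nodes, each a leaf or labelled in $D$. All of them survive the pruning, and every remaining tree contains at least one. Hence $L_D\le K\,L(F)$.

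**Rules.** Let $X\to YZ$ be a production of $F$, and let $y,z$ be the yields of $Y,Z$. Fix one occurrence of $yz$ in $s$ and tile its two parts by Lemma 4.4. There are at most $2K$ tiles, and all labels at or below them lie in $S(y)\cup S(z)$.

The other nodes inside this occurrence are the internal nodes of a binary forest whose leaves are the tiles, so there are fewer than $2K$ of them. Every label of $S(yz)$ appears inside this occurrence. Therefore

$$\bigl|S(yz)\setminus\bigl(S(y)\cup S(z)\bigr)\bigr|<2K.$$

Taking the productions of $F$ in order, each adds fewer than $2K$ labels to $D$. Hence $|D|\le2K\,r(F)$. □

**Corollary 4.5** (Budgeted and weighted approximation). *For $n\ge2$, given a budget $k$ or a positive dyadic weight $\lambda$, one can compute in polynomial time a forest satisfying, respectively,*

$$r\le2Kk\ \text{ and }\ L\le K\,L^*(s,k),\qquad\text{or}\qquad \lambda r+L\le2K\min_F\{\lambda r(F)+L(F)\}.$$

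*Proof.* For a budget, keep the first $2Kk$ labels in frequency order, or all labels if there are fewer. For a weight, keep those with $m_X>\lambda$. By Lemma 4.1, the result is at least as good as the pruning that Theorem 4.2 supplies for an optimal $F$. If $\lambda=c2^e$ has a binary-encoded exponent, compare it with $m_X$ by leading-bit position first, and shift only when the positions agree. This takes polynomial time. □

The budgeted output is optimal when $k=0$ or $k\ge n-1$. For $n\le1$, the forest without rules is optimal.

## 5 THREE BLOCKS PER EDGE FORCE A LINEAR COST

Let $\tau(G)$ be the minimum size of a vertex cover of $G$. We use the APX-hardness theorem of Alimonti & Kann (2000) in the following form: *unless $\mathrm P=\mathrm{NP}$, there is a $\delta>0$ such that no polynomial-time algorithm finds a cover of size at most $(1+\delta)\tau(G)$ in every simple cubic graph $G$.*

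**Theorem 5.1** (Budget barrier). *Assume $\mathrm P\ne\mathrm{NP}$ and put $\varepsilon_0=c_0=\delta/72$. No deterministic polynomial-time algorithm can guarantee a forest with*

$$r\le(1+\varepsilon_0)k,\qquad L\le c_0\,n\,L^*(s,k)$$

*for every budget $k$ and every sufficiently long string $s$ over an unrestricted alphabet. The output may use any productions and any choice of occurrences.*

**Corollary 5.2** (Consequences). *Under the same assumption, every length factor $o(n)$ is excluded at budget $(1+\varepsilon)k$ for each fixed $0\le\varepsilon\le\varepsilon_0$, whatever dictionary is used. In particular, no scheme achieves factor $\mathrm{poly}(\log n,1/\varepsilon)$ for every fixed $\varepsilon>0$. Using no rules, which has factor at most $n$, is optimal in order at a strict budget.*

The corollary follows because an $o(n)$ factor is eventually below $c_0n$.

### 5.1 Reading a cover from any forest

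Let $G=(V,E)$ be a simple graph with at least one edge, and orient its edges arbitrarily. Use each vertex and each edge as a terminal, and let every occurrence of $\diamond$ be a new terminal. Define

$$w_G=\prod_{e=(a,b)\in E}\bigl(aae\,\diamond\ aeb\,\diamond\ ebb\,\diamond\bigr),\qquad n=12|E|.$$

**Lemma 5.3** (Covers and forests). *(a) The string $w_G$ has a one-root forest with at most $10|E|+\tau(G)-1$ productions. (b) From any forest of $w_G$ with $r$ productions and $L$ roots, one can compute in polynomial time a vertex cover of size at most $r+L-10|E|$.*

*Proof.* (a) Fix a minimum cover and consider $e=(a,b)$. If $a$ is in the cover, merge $aa$ in the first block and $eb$ in the other two. Otherwise $b$ is in the cover, and we merge $ae$ in the first two blocks and $bb$ in the third. This uses at most $\tau(G)+|E|$ productions and leaves $9|E|$ roots. Join them with $9|E|-1$ more productions.

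(b) By (1),

$$n-r-L=\sum_X(m_X-1).$$

Only labels with a repeated yield contribute. Every factor that contains a separator or has length at least three occurs once. Thus only the yields $aa$, $ae$, $eb$, $bb$ of edges $e=(a,b)$ matter.

For each edge, define $x_1,x_2,x_3,x_4\in\{0,1\}$ for these four words in order. The value is $1$ exactly when every copy of the word within that edge's three blocks is a node. Spans cannot partly overlap, so the three blocks give

$$x_1+x_2\le1,\qquad x_2+x_3\le1,\qquad x_3+x_4\le1.$$

Let $Q$ be the set of vertices $a$ for which $aa$ is the yield of a label, and let $U$ be the set of edges with no endpoint in $Q$. The sum $x_1+x_2+x_3+x_4$ is at most $2$ on every edge. It is at most $1$ on edges of $U$, where $x_1=x_4=0$.

The words $ae$ and $eb$ each occur exactly twice, so their labels contribute at most $x_2+x_3$. The labels that yield a doubled vertex number at least $|Q|$, and they have $\sum_e(x_1+x_4)$ nodes in total. Hence

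$$12|E|-r-L\le\sum_{e\in E}(x_1+x_2+x_3+x_4)-|Q|\le2|E|-|U|-|Q|.$$

Adding to $Q$ one endpoint of each edge of $U$ gives the required cover. □

### 5.2 From a length guarantee to a small cover

*Proof of Theorem 5.1.* Suppose such an algorithm exists, and let $G$ be cubic. Graphs of bounded size can be solved exhaustively, so assume $w_G$ is long enough. As in the source, run the algorithm on $w_G$ for every $k<n$. Apply Lemma 5.3(b) to each output and keep the smallest cover.

Write $\tau=\tau(G)$. Since $\tau\le|E|$, one of the budgets is $k=10|E|+\tau-1$. There $L^*(w_G,k)=1$ by Lemma 5.3(a), so the cover has size at most

$$(1+\varepsilon_0)k+c_0n-10|E|\le\tau+(\varepsilon_0+c_0)n.$$

Each vertex meets three edges, so $n=12|E|\le36\tau$. The cover therefore has size at most $(1+\delta)\tau$, a contradiction. □

## 6 THE SCOPE OF THE SHORTER PROOFS

Section 4.2 uses only the conclusion of Lemma 4.4. Any binary host with a smaller tiling bound would therefore improve both approximation factors at once. We do not determine whether $O(\log^2 n)$ is the best possible bound, or what can be achieved with a large constant budget inflation. Like the source's theorem, Theorem 5.1 concerns growing alphabets. For binary strings, Baliga et al. (2026) prove strict-budget hardness of order $n/\log n$.

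## AI USE STATEMENT

This paper and its proofs were produced by an AI model. No claim relies on computation, and the proofs have not been machine-checked.
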